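\documentclass{article}
\usepackage[preprint]{neurips_2024}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\R{\mathbb{R}}
\def\GS{\mathcal{GS}}

\title{Sparse Orthogonal Matrices Can Need as Many Orthogonal Group-and-Shuffle Factors as Dense Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structured orthogonal layers are usually built by making every block of every factor orthogonal. We show that this can destroy the entire benefit of sparsity. We construct sparse orthogonal $n\times n$ matrices that are products of four unconstrained Group-and-Shuffle factors with polylogarithmic blocks. With orthogonal blocks of size $b$, they need almost $\log_b n$ factors, the number required to form a dense matrix. For $2\times2$ blocks the gap is $O(\log\log n)$ against $\Omega(\log n)$ factors. For any fixed number of orthogonal factors, a second construction gives a gap between constant and polynomial block size. The bounds allow arbitrary permutations, unlimited width, free copying of the input and approximation error. In this model we also determine the cost of the hardest orthogonal matrix: it is asymptotically $2\log_b n$ factors, twice what the matrix entropy method can prove. Our sparse matrices are therefore within a factor of two of the worst case. The lower bounds extend to nonlinear networks with groupwise 1-Lipschitz layers.
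\end{abstract}

\section{Introduction}

Group-and-Shuffle matrices, or $\GS$-matrices, are alternating products of block-diagonal matrices and permutations. \citet{gs} introduced them for orthogonal fine-tuning and for 1-Lipschitz networks. They proved two facts about this class. First, $\lceil\log_b n\rceil$ factors with $b\times b$ blocks are necessary and sufficient to form a dense $n\times n$ matrix. We call $\log_b n$ the \emph{density threshold}. Second, an orthogonal product of two factors can always be rewritten with orthogonal blocks. They asked whether this remains true for more factors \citep[Remark~1]{gs}, and \citet{aliev} proved it for three.

Behind this question is a broader one. If an orthogonal matrix has a cheap representation, does it have a cheap representation with orthogonal blocks? A counterexample for one architecture would not settle this. One could change the permutations, enlarge the blocks, widen the layers or accept a small error. Lower bounds that survive these changes usually measure how far a matrix spreads its inputs, through its support or its entropy \citep{ailon}. For a sparse matrix such bounds are very weak, and for no matrix do they exceed the density threshold.

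In this paper, we prove a lower bound of a different kind. It depends on the small subgraphs of the support of a matrix, and it is strongest when these subgraphs are nearly trees. Orthogonality works against this property, since cancellations between columns require short cycles. We resolve the conflict by obtaining some cancellations from anticommuting matrices and the remaining ones from orthogonal vectors.

Our contributions:
\begin{itemize}
\item We construct orthogonal four-factor $\GS$-matrices with polylogarithmic blocks for which orthogonal blocks need almost as many factors as the density threshold, at every block size.
\item For every fixed number of orthogonal factors, we construct four-factor matrices with constant block size that force polynomial block size.
\item We show that, when copying is free, the number of factors needed to approximate all orthogonal matrices is asymptotically twice the density threshold.
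\end{itemize}

\section{Orthogonal and contractive $\GS$-matrices}\label{sec:def}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. A matrix $V$ is an \emph{isometry} if $V^\top V=I$. Logarithms without a subscript are binary.

An $m$-factor $\GS$-matrix has the form $P_{m+1}B_mP_m\cdots B_1P_1$, where the $P_t$ are permutation matrices and the $B_t$ are block-diagonal. We absorb the permutations into the factors. Thus a \emph{factor with block size $b$} is a matrix that, after permuting rows and columns, is block-diagonal with blocks of at most $b$ rows and at most $b$ columns. Throughout, $b\ge2$.

Our lower bounds hold in the following model.

\begin{definition}\label{def:net}
An \emph{$(m,b)$-network} is a product
\[
M=B_{m+1}B_m\cdots B_1B_0
\]
of matrices of any compatible sizes with $\|B_t\|\le1$ for all $t$, where $B_1,\dots,B_m$ are factors with block size $b$, each row of $B_0$ has at most one nonzero entry, and each column of $B_{m+1}$ has at most one nonzero entry.
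\end{definition}

Every $m$-factor $\GS$-matrix with orthogonal $b\times b$ blocks is an $(m,b)$-network. The two outer matrices are not counted. The matrix $B_0$ may pad the input with zeros or split each coordinate into any number of weighted copies. The matrix $B_{m+1}$ may discard or merge coordinates. A submatrix of an $(m,b)$-network is again an $(m,b)$-network.

\section{The cost of orthogonal blocks}\label{sec:results}

The following theorem is our main result.

\begin{theorem}\label{th:main}
For every $\eta\in(0,1/2)$ there are a constant $C$ and orthogonal $n\times n$ matrices $Q$, for infinitely many $n$, with the following properties.
\begin{enumerate}
\item $Q$ is a four-factor $\GS$-matrix with invertible $s\times s$ blocks, where $s\le(\log n)^C$. It is also a product of $O(\log\log n)$ invertible $n\times n$ factors with block size $2$.
\item For all $m$ and $b$, every $(m,b)$-network $M$ with $\|M-Q\|\le(\log n)^{-\eta}$ satisfies
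\[
b^{\lceil m/2\rceil}\ge n^{1/2-\eta},\qquad\text{and hence}\qquad m\ge(1-2\eta)\log_b n-1 .
\]
\end{enumerate}
\end{theorem}

For example, if we keep four factors and require orthogonal blocks, the block size grows from $(\log n)^C$ to almost $n^{1/4}$. If we use $2\times 2$ blocks, the number of factors grows exponentially. This happens although each row of $Q$ has at most $s^4$ nonzero entries.

When the number of orthogonal factors is fixed, the unconstrained blocks can have constant size and the error can be constant.

\begin{theorem}\label{th:const}
For every $m\ge1$ there are $s=O(m^7)$, $c>0$ and orthogonal $n\times n$ matrices $Q$, for infinitely many $n$, such that $Q$ is a four-factor $\GS$-matrix with invertible $s\times s$ blocks, and every $(m,b)$-network $M$ with $\|M-Q\|\le1/2$ has $b\ge n^{c}$.
\end{theorem}

Thus $O(n)$ parameters suffice without the constraint, while $m$ factors with equal orthogonal blocks need $\Omega(n^{1+c})$ parameters.

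Finally, we determine the worst case over all orthogonal matrices.

\begin{theorem}\label{th:univ}
\begin{enumerate}
\item Let $b$ be a power of two. Every orthogonal $n\times n$ matrix is a limit of $(2\lceil\log_b n\rceil,b)$-networks.
\item There is an absolute constant $\varepsilon>0$ with the following property. For every $\eta\in(0,1)$ and all large even $n$, there is an orthogonal $n\times n$ matrix $Q$ such that every $(m,b)$-network $M$ with $\|M-Q\|\le\varepsilon$ satisfies $b^{\lceil m/2\rceil}\ge n^{1-\eta}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:univ}.
\end{proof}

So in this model the bound on $m$ in Theorem~\ref{th:main} is within an asymptotic factor of two of the best possible for any orthogonal matrix.

\section{A lower bound from the support graph}\label{sec:lower}

\begin{definition}
A bipartite graph is \emph{$(\Delta,L)$-sparse} if every nonempty subgraph of minimum degree at least $\Delta$ has at least $L$ vertices on each side. Here $\Delta\ge1$.
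\end{definition}

We call the two sides the input side and the output side. A matrix $S$ is \emph{carried} by a bipartite graph if its columns are partitioned among the input vertices $x$ and its rows among the output vertices $y$ so that each block $S_{yx}$ has norm at most $1$ and vanishes unless $xy$ is an edge. For a set $E$ of edges, $S[E]$ is obtained from $S$ by setting all blocks outside $E$ to zero. If every vertex meets at most $\Delta$ edges of $E$, then
\begin{equation}\label{eq:schur}
\|S[E]\|\le\Delta .
\end{equation}
Indeed, $|u^\top S[E]f|\le\sum_{xy\in E}\|u_y\|\|f_x\|\le\Delta\|u\|\|f\|$ by the Cauchy--Schwarz inequality.

\begin{prop}\label{prop:lower}
Let $S\in\R^{N'\times N}$ be carried by a $(\Delta,L)$-sparse graph. Let $M\in\R^{N'\times N}$ be an $(m,b)$-network with $b^{\lceil m/2\rceil}<L$. Then
\[
|\langle M,S\rangle|\le2(m+1)\Delta\sqrt{NN'} .
\]
\end{prop}

The idea is to let each block of the network assign every edge it can see to one of its endpoints. At the start of the network all edges go to their output ends, and at the finish all go to their input ends. Adjacent blocks will disagree only on a graph of small degree.

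\begin{proof}
Call the blocks of $B_t$ the \emph{gates} of layer $t$. We regard $B_0$ as block-diagonal with blocks of at most one column, and $B_{m+1}$ as block-diagonal with blocks of at most one row. For $0\le t\le m$, each row index $w$ of $B_t$ is a \emph{wire} from a gate of layer $t$ to a gate of layer $t+1$. Let $f_w^\top$ be row $w$ of $B_t\cdots B_0$, and let $u_w$ be column $w$ of $B_{m+1}\cdots B_{t+1}$. Both products have norm at most $1$. The first has $N$ columns and the second has $N'$ rows. Summing over the wires between layers $t$ and $t+1$, we get
\begin{equation}\label{eq:energy}
M=\sum_w u_wf_w^\top,\qquad \sum_w\|u_w\|\|f_w\|\le\sqrt{NN'} .
\end{equation}

For a gate $g$, let $M_g$ be the matrix obtained from the product $M$ by setting all other gates of the same layer to zero. Then $M_g$ is the sum of $u_wf_w^\top$ over the wires leaving $g$, unless $g$ is in the last layer. It is also the sum over the wires entering $g$, unless $g$ is in the first layer.

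Let $X_g$ be the set of input vertices that have a column from which $g$ can be reached along wires. Let $Y_g$ be the set of output vertices that have a row reachable from $g$. If $g$ is in layer $t$, then $|X_g|\le b^t$ and $|Y_g|\le b^{m+1-t}$. Hence
\[
\min(|X_g|,|Y_g|)\le b^{\lceil m/2\rceil}<L .
\]
Therefore every nonempty subgraph of the graph between $X_g$ and $Y_g$ has a vertex of degree less than $\Delta$. Remove such vertices one at a time, and assign to each the edges that it meets when it is removed. This assigns every edge between $X_g$ and $Y_g$ to an endpoint, with at most $\Delta$ edges per vertex.

In the two outer layers we make a particular choice instead. In layer $0$ we assign all edges to their output ends, and in layer $m+1$ to their input ends. Since $|X_g|\le1$ and $|Y_g|\le1$ respectively, each vertex receives at most one edge.

Let $E_g$ be the set of edges that $g$ assigns to their output ends, and put
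\[
\Phi_t=\sum_{g\text{ in layer }t}\langle M_g,S[E_g]\rangle .
\]
The matrix $M_g$ is supported on $Y_g\times X_g$, so $\Phi_0=\langle M,S\rangle$. Also $\Phi_{m+1}=0$. If the wire $w$ leads from $g(w)$ to $g'(w)$, the two expressions for $M_g$ give
\begin{equation}\label{eq:step}
\Phi_t-\Phi_{t+1}=\sum_w u_w^\top\bigl(S[E_{g(w)}]-S[E_{g'(w)}]\bigr)f_w .
\end{equation}

Fix a wire $w$ from $g$ to $g'$. The vector $f_w$ is supported on $X_g\subseteq X_{g'}$, and $u_w$ is supported on $Y_{g'}\subseteq Y_g$. So only edges between $X_g$ and $Y_{g'}$ contribute to its term, and both gates assign all these edges.

Consider the edges that $g$ assigns to the output end and $g'$ assigns to the input end. An output vertex meets at most $\Delta$ of them, by the assignment of $g$. An input vertex meets at most $\Delta$ of them, by the assignment of $g'$. The same holds for the opposite kind of disagreement. By \eqref{eq:schur}, the term of $w$ in \eqref{eq:step} is at most $2\Delta\|u_w\|\|f_w\|$ in absolute value. Now \eqref{eq:energy} gives $|\Phi_t-\Phi_{t+1}|\le2\Delta\sqrt{NN'}$. Sum over $t=0,\dots,m$.
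\end{proof}

\begin{corollary}\label{cor:crit}
Let $S$ be as in Proposition~\ref{prop:lower}. Suppose that $Q$ has an $N'\times N$ submatrix $A$ with $\langle A,S\rangle\ge\alpha\sqrt N\|S\|_F$. If an $(m,b)$-network $M$ satisfies $\|M-Q\|\le\varepsilon$, then
\[
b^{\lceil m/2\rceil}\ge L\qquad\text{or}\qquad m+1\ge\frac{(\alpha-\varepsilon)\|S\|_F}{2\Delta\sqrt{N'}} .
\]
\end{corollary}
\begin{proof}
The corresponding submatrix $M'$ of $M$ is an $(m,b)$-network with $\|M'-A\|_F\le\varepsilon\sqrt N$. Hence $\langle M',S\rangle\ge(\alpha-\varepsilon)\sqrt N\|S\|_F$. Apply Proposition~\ref{prop:lower}.
\end{proof}

\section{Orthogonal $\GS$-matrices on sparse graphs}\label{sec:construct}

We now build four-factor orthogonal matrices to which Corollary~\ref{cor:crit} applies.

\subsection{From sparse isometries to four factors}

\begin{prop}\label{prop:four}
Let $H$ be an orthogonal $d\times d$ matrix with at most $s\ge2$ nonzero entries in each row and column. There is an orthogonal four-factor $\GS$-matrix $Q$ of size $sd$, with invertible $s\times s$ blocks, that contains $\theta H$ as a submatrix for some $\theta\ge3/4$. Moreover, $Q$ is a product of $6\lceil\log s\rceil$ invertible factors with block size $2$.
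\end{prop}
\begin{proof}
See Appendix~\ref{app:four}.
\end{proof}

It is therefore enough to construct a suitable sparse orthogonal matrix. We use three ingredients, indexed by $i=1,\dots,K$:
\begin{itemize}
\item unit vectors $v_i\in\R^\lambda$;
\item signed permutation matrices $\gamma_i$ of size $D$;
\item involutions $\pi_i$ of a finite set $\Omega$, identified with their permutation matrices.
\end{itemize}

\begin{definition}
These data are \emph{compatible} if, whenever $i\ne j$ and $\langle v_i,v_j\rangle\ne0$, we have
\[
\gamma_i^\top\gamma_j=-\gamma_j^\top\gamma_i\qquad\text{and}\qquad\pi_i\pi_j=\pi_j\pi_i .
\]
\end{definition}

\begin{prop}\label{prop:iso}
For compatible data put $N=D|\Omega|$, $s=3\lambda K^2$ and
\[
V=\frac1{\sqrt K}\sum_{i=1}^K v_i\otimes\gamma_i\otimes\pi_i\in\R^{\lambda N\times N}.
\]
There is a matrix $Q$ of size $n=s(1+\lambda)N$ that is orthogonal, has the two factorizations of Proposition~\ref{prop:four}, and contains $\theta V$ as a submatrix for some $\theta\ge3/4$.
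\end{prop}
\begin{proof}
We have $V^\top V=K^{-1}\sum_{i,j}\langle v_i,v_j\rangle\,\gamma_i^\top\gamma_j\otimes\pi_i\pi_j$. For $i\ne j$, the terms $(i,j)$ and $(j,i)$ vanish or cancel. Hence $V^\top V=I$. It follows that the symmetric matrix
\[
H=\begin{pmatrix}0&V^\top\\ V&I-VV^\top\end{pmatrix}
\]
satisfies $H^2=I$. The matrix $V$ has at most $K$ nonzero entries per row and $\lambda K$ per column. So $H$ has at most $1+K+\lambda K^2\le s$ per row and column. Apply Proposition~\ref{prop:four}.
\end{proof}

\subsection{Choosing the permutations}

Let $\Gamma$ be the bipartite graph on two copies of $\Omega$ in which the input vertex $x$ is joined to the output vertices $\pi_1x,\dots,\pi_Kx$.

A \emph{right-angled Coxeter group} $W$ has generators $\sigma_1,\dots,\sigma_K$ and relations stating that $\sigma_i^2=1$ and that specified pairs of generators commute. Write $\ell(w)$ for the word length of $w\in W$. All relations have even length, so $\ell(\sigma_iw)=\ell(w)\pm1$. The index $i$ is a \emph{descent} of $w$ if the sign is negative.

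\begin{lemma}\label{lem:growth}
Let $W$ act on $\Omega$, with $\sigma_i$ acting as $\pi_i$, and let $r\ge1$. Suppose that for every $x\in\Omega$ the map $w\mapsto wx$ is injective on $\{w:\ell(w)\le r\}$. Suppose also that each such $w$ has at most $q$ descents. Then, for every $\Delta\ge2q$, the graph $\Gamma$ is $(\Delta,L)$-sparse with $L=(\Delta/q-1)^{r-1}$.
\end{lemma}
\begin{proof}
Take a nonempty subgraph of minimum degree at least $\Delta$ and an input vertex $x$ in it. Let $W_k$ be the set of $w$ of length $k$ for which $wx$ belongs to the subgraph. Here $wx$ is read as an input vertex for even $k$ and as an output vertex for odd $k$.

Let $k<r$. For each $w\in W_k$, at least $\Delta-q$ indices $i$ satisfy $\sigma_iw\in W_{k+1}$. Each element of $W_{k+1}$ arises in this way at most $q$ times. Hence $|W_k|\ge(\Delta/q-1)^k$ for all $k\le r$. By injectivity, $W_{r-1}$ and $W_r$ give at least $L$ vertices on each side.
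\end{proof}

Under these hypotheses the points $\pi_1x,\dots,\pi_Kx$ are distinct. So for any unit vectors $z_i$ of a common dimension, the matrix
\begin{equation}\label{eq:test}
S=\sum_{i=1}^K z_i\otimes\gamma_i\otimes\pi_i
\end{equation}
is carried by $\Gamma$ and has $\|S\|_F=\sqrt{KN}$.

\subsection{Constant block size}

In the first construction, we let as few permutations commute as possible. We use the following published facts.
\begin{enumerate}
\item[(F1)] There is an absolute constant $q$ such that, for all large $\lambda$, there are $\lambda^3$ unit vectors in $\R^\lambda$ among any $q+1$ of which two are orthogonal. This is a special case of the theorem of \citet{alon}, which provides $\lambda^{\Omega(\log q/\log\log q)}$ such vectors.
\item[(F2)] In a right-angled Coxeter group, any two descents of an element form one of the specified commuting pairs \citep[Chapter~4]{davis}.
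\item[(F3)] The Tits representation is faithful \citep[Chapter~6]{davis}. It acts on $\mathbb Z^K$ by $\sigma_ie_i=-e_i$, by $\sigma_ie_j=e_j$ for the specified pairs $i\ne j$, and by $\sigma_ie_j=e_j+2e_i$ for the other pairs.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:const}]
Choose an integer $\lambda=O(m)$ with $\lambda>24q(m+1)$, large enough for (F1). Put $K=\lambda^3$ and take the vectors $v_1,\dots,v_K$ from (F1). Let $\gamma_1,\dots,\gamma_K$ be the matrices
\begin{equation}\label{eq:cliff}
\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(i-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(K-i)},\qquad i=1,\dots,K .
\end{equation}
They are symmetric signed permutation matrices of size $D=2^K$, and they anticommute pairwise.

Let $W$ be the right-angled Coxeter group whose specified pairs are those with $\langle v_i,v_j\rangle\ne0$. Let it act on $\Omega=\mathrm{GL}_K(\mathbb Z/3^{r+1}\mathbb Z)$ by left multiplication through the Tits representation. The resulting data are compatible. Let $Q$ be given by Proposition~\ref{prop:iso}. Its block size is $s=3\lambda^7$.

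Each generator has $\ell_1$ operator norm at most $3$ in the Tits representation. So elements of length at most $r$ have entries of absolute value at most $3^r$. By (F3), they remain distinct modulo $3^{r+1}$. By (F1) and (F2), every element has at most $q$ descents. Lemma~\ref{lem:growth} shows that $\Gamma$ is $(3q,2^{r-1})$-sparse.

Take $z_i=v_i$ in \eqref{eq:test}, so that $S=\sqrt K\,V$ and $N'=\lambda N$. Apply Corollary~\ref{cor:crit} with $A=\theta V$, $\alpha=3/4$ and $\varepsilon=1/2$. Its second alternative reads
\[
m+1\ge\frac{\sqrt{K/\lambda}}{24q}=\frac{\lambda}{24q},
\]
which is false. Therefore $b^{\lceil m/2\rceil}\ge2^{r-1}$.

Now let $r\to\infty$ with $m$ fixed. We have $n=O(3^{rK^2})$, so $2^{r-1}\ge n^{1/(2K^2)}$ for large $r$. The theorem follows with $c=1/(2mK^2)$.
\end{proof}

\subsection{Reaching the density threshold}

The exponent above is small because $\Omega$ is much larger than a ball of radius $r$. To reach the density threshold, we let all permutations commute and take them from an error-correcting code. We must then make $D$ much smaller than $2^K$. The next lemma does this while keeping a large common component in the vectors $v_i$.

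\begin{lemma}\label{lem:design}
Fix a power of two $p\ge2$, and put $t=p^2$. For all large integers $h$ and $K=h^t$, there are unit vectors $v_1,\dots,v_K\in\R^{K+1}$ and signed permutation matrices $\gamma_1,\dots,\gamma_K$ of size $D$ such that:
\begin{enumerate}
\item for $i\ne j$, either $\langle v_i,v_j\rangle=0$ or $\gamma_i^\top\gamma_j=-\gamma_j^\top\gamma_i$;
\item all $v_i$ have the same first coordinate $\beta$, and $\beta\ge c_p\,h^{-p/2}$ for a constant $c_p>0$;
\item $\log D=O(h^{p-1})$, with a constant depending only on $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:design}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix a power of four $p$ with $\sqrt p\ge4/\eta$. Put $t=p^2$ and $\rho=p^{3/2}$. Let $h\to\infty$ through powers of two, and set
\[
K=h^t,\qquad r=h^{\rho},\qquad \Delta=h^{t/2-2\rho}.
\]
Since $\sqrt p>8$, we have $\Delta\ge2r$ for large $h$. Take $v_i$ and $\gamma_i$ from Lemma~\ref{lem:design}.

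Choose distinct nonzero elements $\xi_1,\dots,\xi_K$ of the field $\mathbb F$ with $2K$ elements. Let $\Omega=\mathbb F^r$, and let $\pi_i$ be translation by
\[
a_i=(\xi_i,\xi_i^3,\dots,\xi_i^{2r-1}).
\]
These are the parity-check columns of a BCH code, and no nonempty set of at most $2r$ of them sums to zero. Indeed, squaring is additive in $\mathbb F$, so all power sums of orders $1,\dots,2r$ of the corresponding $\xi_i$ would vanish. This contradicts the invertibility of a Vandermonde matrix.

The $\pi_i$ are commuting involutions, so the data are compatible. Let $Q$ be given by Proposition~\ref{prop:iso} with $\lambda=K+1$. We have $N=D(2K)^r$, $\log D=o(r)$ and $s=O(h^{3t})$. Hence
\begin{equation}\label{eq:logn}
\log n=(1+o(1))\,rt\log h .
\end{equation}
In particular, $\log n\ge h^\rho$ and $s\le(\log n)^{4\sqrt p}$ for large $h$. This proves the first assertion.

Apply Lemma~\ref{lem:growth} to $W=(\mathbb Z/2\mathbb Z)^K$. Injectivity follows from the property of the $a_i$. An element of length $k$ has $k$ descents, so we may take $q=r$. Thus $\Gamma$ is $(\Delta,L)$-sparse with
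\[
\log L=(1+o(1))\,r\,(t/2-3\rho)\log h=\Bigl(\frac12-\frac3{\sqrt p}+o(1)\Bigr)\log n .
\]
So $L\ge n^{1/2-\eta}$ for large $h$.

Take the scalars $z_i=1$ in \eqref{eq:test}, so that $N'=N$. The first $N$ rows of $\theta V$ form the submatrix $A=\theta\beta S/\sqrt K$ of $Q$. Hence Corollary~\ref{cor:crit} applies with $\alpha=3\beta/4$. The allowed error satisfies
\[
(\log n)^{-\eta}\le h^{-\rho\eta}\le h^{-4p}\le\beta/4 .
\]
The first alternative of the corollary is the desired bound. The second gives
\[
m+1\ge\frac{\beta\sqrt K}{4\Delta}\ge\frac{c_p}4\,h^{2\rho-p/2}.
\]
Since $\rho>p/2$, this and \eqref{eq:logn} imply $m\ge\log n$ for large $h$. Then $b^{\lceil m/2\rceil}\ge\sqrt n$, and the desired bound holds again.
\end{proof}

\section{Applications}

\subsection{1-Lipschitz networks with grouped layers}

The 1-Lipschitz networks of \citet{gs} combine grouped orthogonal layers with activations that act inside the groups. Nonlinearities of this kind do not help to approximate our matrices.

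\begin{corollary}
The lower bounds in Theorems~\ref{th:main}--\ref{th:univ} remain valid if each block of $B_1,\dots,B_m$ is replaced by an arbitrary 1-Lipschitz map. For the resulting map $F$, approximation within $\varepsilon$ means that $\|F(x)-Qx\|\le\varepsilon\|x\|$ for all $x$.
\end{corollary}
\begin{proof}
It suffices to extend Corollary~\ref{cor:crit}. Set the inputs outside the columns of $A$ to zero, and discard the outputs outside its rows. For a standard Gaussian vector $x\in\R^N$, the Cauchy--Schwarz inequality gives
\[
\mathbb E\langle F(x),Sx\rangle\ge(\alpha-\varepsilon)\sqrt N\|S\|_F .
\]
Mollifying each block gives smooth networks $F_\delta$ with 1-Lipschitz blocks that converge uniformly to $F$. Gaussian integration by parts gives $\mathbb E\langle F_\delta(x),Sx\rangle=\mathbb E\langle\nabla F_\delta(x),S\rangle$. By the chain rule, every Jacobian $\nabla F_\delta(x)$ is an $(m,b)$-network. Apply Proposition~\ref{prop:lower} and let $\delta\to0$.
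\end{proof}

Thus some linear isometries are computed by four small grouped layers, but become expensive once the Lipschitz constant has to be certified layer by layer.

\subsection{Hadamard gates in quantum circuits}

The proof of Proposition~\ref{prop:lower} also applies to complex networks. Consider a quantum circuit with $m\ge1$ Hadamard gates and any number of permutation gates, diagonal gates and ancillas. Fix the initial and final states of the ancillas. The resulting matrix is a complex $(m,2)$-network.

We may pad the matrices of Theorem~\ref{th:main} with an identity block to size $2^k$. We obtain $k$-qubit unitaries with $\operatorname{poly}(k)$ nonzero entries per row that require $(1-2\eta)k-O(1)$ Hadamard gates. Support and entropy arguments give at most $O(\log k)$ for such matrices.

\section{Concluding remarks}

Making the blocks orthogonal costs nothing for two or three factors. We have shown that for four factors it can cost as much as forming a dense matrix, whatever permutations and width are used. Sparsity and a short factorization therefore do not guarantee an efficient orthogonal parametrization. It would be interesting to know whether sparse orthogonal matrices can attain the full worst-case value $2\log_b n$.

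\section{Limitations}

Our results are asymptotic, and the matrices are far larger than the layers used in practice. Their permutations are not perfect shuffles. The error is measured in the spectral norm, and the hard part of $Q$ occupies a small fraction of its columns. The upper bound in Theorem~\ref{th:univ} uses very large width. If the width is restricted to $n$, our lower bounds still hold, but we do not know whether the true gap is larger.

\appendix

\section{Related work}

\textbf{Orthogonal blocks} The closest results are the positive theorems for two and three factors \citep{gs,aliev}. \citet{aa} asked a related question: can a unitary that respects a graph be approximated by a short product of block-diagonal unitaries that respect the same graph? Our factors need not respect any graph.

\textbf{Orthogonal and general circuits} \citet{ailon} used matrix entropy to show that the Fourier transform needs $\Omega(n\log n)$ unitary $2\times2$ gates. General circuits of size $o(n\log n)$ exist along an unbounded sequence of lengths \citep{fourier}. Together these results separate the two models in size, on a dense matrix. Our separations concern depth and block size, on sparse matrices. Unitary synthesis \citep{synth} gives constant-error approximations of every unitary channel on $\log n$ qubits with $\operatorname{polylog}(n)$ gates, oracle calls and qubits. Theorem~\ref{th:univ} gives the exact leading constant for the depth when copying is free, and says nothing about efficient width.

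\textbf{Ideas used in the proofs} Splitting a graph into a part with bounded row degrees and a part with bounded column degrees is classical. It underlies the construction of non-unitarizable representations of free groups; see \citet{pisier}. Proposition~\ref{prop:lower} uses a separate splitting at each gate.

Sums of anticommuting signed permutations appear in \citet{huang}. Combining anticommutation with orthogonal representations of graphs is close to \citet{ho} and \citet{hrubes}. Lemma~\ref{lem:design} uses the modular counting of \citet{fw}, and its vectors are a Hamming-scheme analogue of the estimate of \citet{linz}. Reducing integer matrices to keep short words distinct follows \citet{margulis}.

The two isometries in Appendix~\ref{app:four} are standard in quantum walks \citep{szegedy,berry}. That rotations can be products of four positive definite matrices goes back to \citet{ball}.

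\section{Proof of Proposition~\ref{prop:four}}\label{app:four}

We first solve a problem in the plane. Put $\mu=s^{-1/2}$, $\nu=\sqrt{1-\mu^2}$, $u=(1,0)^\top$ and $v=(\mu,\nu)^\top$. For $a,c>0$ define
\[
x(a)=I+(a-1)uu^\top,\qquad y(c)=I+(c-1)vv^\top .
\]

\begin{lemma}\label{lem:plane}
There are $a,c>0$ such that $T=x(a)\,y(c)\,x(1/c)\,y(1/a)$ is orthogonal and $\theta=u^\top Tv\ge3/4$.
\end{lemma}
\begin{proof}
Let $\tau$ be the orthogonal reflection that exchanges $u$ and $v$, and let $G=x(a)y(c)$. Conjugation by $\tau$ exchanges $x(\cdot)$ and $y(\cdot)$, so $T=(G\tau G^{-1})\tau$. The matrix $G\tau G^{-1}$ exchanges the vectors
\[
Gu=\bigl(a(1+(c-1)\mu^2),\ (c-1)\mu\nu\bigr)^\top,\qquad Gv=(ac\mu,\ c\nu)^\top .
\]
If they have equal length, it is the orthogonal reflection in the line through $Gu+Gv$. Then $T$ is orthogonal.

Let $1<c<1+1/\mu$. Then $(c-1)\mu<c$, and
\[
1+(c-1)\mu^2-c\mu=(1-\mu)(1+\mu-c\mu)>0 .
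\]
So the lengths are equal for the positive number $a$ given by
\[
a^2=\frac{\nu^2\bigl(c^2-(c-1)^2\mu^2\bigr)}{(1+(c-1)\mu^2)^2-c^2\mu^2}.
\]
As $c\to1+1/\mu$, we have $a\to\infty$, and the directions of $Gu$ and $Gv$ both tend to $u$. Hence $Tv=G\tau G^{-1}u\to u$. Take $c$ close enough to this limit.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
Add dummy edges to the support graph of $H$ to make it an $s$-regular bipartite multigraph. We index coordinates by its $sd$ edges. They have two partitions into groups of size $s$, one by rows of $H$ and one by columns.

Define $sd\times d$ matrices $U$ and $Z$ as follows. Column $i$ of $U$ equals $s^{-1/2}$ on the edges of row $i$, and zero elsewhere. Column $j$ of $Z$ equals $H_{ij}$ on each original edge $(i,j)$, and zero elsewhere. Both matrices are isometries, and $U^\top Z=\mu H$. The matrices
\[
X(a)=I+(a-1)UU^\top,\qquad Y(c)=I+(c-1)ZZ^\top
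\]
are invertible. They are block-diagonal for the row partition and the column partition, respectively. With $a,c$ from Lemma~\ref{lem:plane}, put
\[
Q_0=X(a)\,Y(c)\,X(1/c)\,Y(1/a).
\]

The isometry $ZH^\top$ has the same range as $Z$, and $U^\top ZH^\top=\mu I$. So $ZH^\top=\mu U+\nu U'$ for an isometry $U'$ with $U^\top U'=0$. In the orthonormal basis formed by the columns of $U$ and $U'$, the matrices $X(a)$ and $Y(c)$ act on their span as $x(a)\otimes I$ and $y(c)\otimes I$. On the orthogonal complement they are the identity. Therefore $Q_0$ is orthogonal and $U^\top Q_0ZH^\top=\theta I$. That is, $U^\top Q_0Z=\theta H$.

Let $O_U$ be an orthogonal matrix that is block-diagonal for the row partition, and whose blocks have the columns of $U$ as their first columns. Define $O_Z$ in the same way from $Z$ and the column partition. Put $Q=O_U^\top Q_0O_Z$. This matrix is orthogonal and contains $\theta H$. Absorbing $O_U^\top$ into $X(a)$ and $O_Z$ into $Y(1/a)$ shows that it has four factors with $s\times s$ blocks.

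Finally, a binary tree of plane rotations maps $e_1$ to any given unit vector in $\R^s$ in $\lceil\log s\rceil$ layers. Choose $O_U$ and $O_Z$ in this way. The matrices $O_U^\top X(\cdot)O_U$ and $O_Z^\top Y(\cdot)O_Z$ are diagonal. Hence
\[
Q=\Lambda_1\,O_U^\top O_Z\,\Lambda_2\,O_Z^\top O_U\,\Lambda_3\,O_U^\top O_Z\,\Lambda_4
\]
with invertible diagonal matrices $\Lambda_k$. Absorbing these into adjacent layers leaves $6\lceil\log s\rceil$ factors with block size $2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:design}}\label{app:design}

Identify the $K$ indices with the words $i\in\{1,\dots,h\}^t$. Let $a(i,j)$ be the number of positions at which $i$ and $j$ agree. We make the matrices anticommute when $p\nmid a(i,j)$. We make the vectors orthogonal when $i\ne j$ and $p\mid a(i,j)$.

\textbf{The matrices} Let $\mathcal P$ be the set of partial words that are specified at fewer than $p$ positions, including the empty one. Then $|\mathcal P|=O(h^{p-1})$. Let $\mathcal P_i\subseteq\mathcal P$ consist of the restrictions of the word $i$. With $a=a(i,j)$, Lucas' theorem gives
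\[
|\mathcal P_i\cap\mathcal P_j|=\sum_{k<p}\binom ak\equiv\sum_{k<p}\binom{a\bmod p}{k}=2^{\,a\bmod p}\pmod 2 .
\]
So this number is odd exactly when $p\mid a$. In particular, all sets $\mathcal P_i$ have the same odd size, because $p\mid t$.

As in \eqref{eq:cliff}, take pairwise anticommuting symmetric signed permutation matrices of size $D=2^{|\mathcal P|}$, one for each element of $\mathcal P$. Let $\gamma_i$ be the product of those indexed by $\mathcal P_i$, in a fixed order. Then
\[
\gamma_i\gamma_j=(-1)^{|\mathcal P_i||\mathcal P_j|-|\mathcal P_i\cap\mathcal P_j|}\,\gamma_j\gamma_i .
\]
Also $\gamma_i^\top=\pm\gamma_i$, with a sign that depends only on $|\mathcal P_i|$ and hence not on $i$. Therefore $\gamma_i^\top\gamma_j=-\gamma_j^\top\gamma_i$ whenever $p\nmid a(i,j)$.

\textbf{The vectors} For each of the $p$ values $a\in\{0,p,\dots,t-p\}$, define the $K\times K$ matrix
\[
G_a(i,j)=\sum_{\substack{R\subseteq\{1,\dots,t\}\\|R|=a+1}}\ \prod_{k\in R}\Bigl(\mathbf 1[i_k=j_k]-\frac1h\Bigr).
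\]
Each term in parentheses is a positive semidefinite kernel. By the Schur product theorem, $G_a$ is positive semidefinite. Its entries depend only on $a(i,j)$, and its diagonal entries are at most $2^t$.

Suppose that $a(i,j)=a$. Every set $R$ in the sum contains a position of disagreement, and exactly $t-a$ of the sets contain just one. So $G_a(i,j)=-\mu_a$, where
\[
\mu_a=\frac{t-a}{h}+O(h^{-2}).
\]
Since $t-a\ge2$, we have $1/h\le\mu_a\le1$ for large $h$.

Let $J$ be the all-ones matrix, and let $G$ be the entrywise product of the $p$ matrices $G_a+\mu_aJ$. Then $G(i,j)=0$ whenever $i\ne j$ and $p\mid a(i,j)$. Expanding the product shows that $G-(\prod_a\mu_a)J$ is positive semidefinite. All diagonal entries of $G$ equal the same number $\kappa\le(2^t+1)^p$.

Put $\beta=(\kappa^{-1}\prod_a\mu_a)^{1/2}\ge(2^t+1)^{-p/2}h^{-p/2}$. The matrix $G/\kappa-\beta^2J$ is the Gram matrix of some vectors $v_i'\in\R^K$. The vectors $v_i=(\beta,v_i')$ have Gram matrix $G/\kappa$. They are unit vectors with the required properties. \qed

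\section{Proof of Theorem~\ref{th:univ}}\label{app:univ}

\textbf{Upper bound} Let $Q$ be orthogonal. After padding with an identity block, we may assume that $n$ is a power of $b$. The normalized Walsh--Hadamard matrix $\mathcal H$ is then a product of $\log_b n$ orthogonal factors with block size $b$.

Let $g_1,g_2,\dots$ be independent standard Gaussian vectors in $\R^n$. Let $C_R\in\R^{Rn\times n}$ be the vertical stack of the matrices $R^{-1/2}\operatorname{diag}(g_k)$ for $k\le R$. It has at most one nonzero entry per row, and $C_R^\top C_R\to I$ almost surely as $R\to\infty$. Put $F_R=(I_R\otimes\mathcal H)C_R$.

Each row of $\sqrt{Rn}\,F_R$ is one of the vectors $g_k$ with one of $n$ fixed sign patterns applied to it. Apply the strong law of large numbers to each pattern. Almost surely, the empirical distribution of these rows converges to the standard Gaussian distribution, weakly and with second moments. It therefore converges in the quadratic Wasserstein distance. By rotation invariance, the same is true for the rows of $\sqrt{Rn}\,F_RQ$.

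An optimal coupling of two empirical distributions with equally many points can be taken to be a permutation. So there are permutation matrices $\Pi_R$ with $\|\Pi_RF_R-F_RQ\|_F\to0$. Since $F_R^\top F_R\to I$, we get
\[
C_R^\top(I_R\otimes\mathcal H)^\top\,\Pi_R\,(I_R\otimes\mathcal H)\,C_R\longrightarrow Q .
\]
Replacing $C_R$ by $C_R/\|C_R\|$ does not change the limit. It turns the left-hand side into a $(2\log_b n,b)$-network.

\textbf{Lower bound} Put $N=n/2$, $\delta=\eta/3$, $K=N^\delta$, $\Delta=\lceil3/\delta\rceil$ and $L=N^{1-2\delta}$. Let $S$ be an $N\times N$ matrix with independent entries. Each equals $+1$ with probability $K/(2N)$, equals $-1$ with the same probability, and is zero otherwise.

With probability tending to one, $\|S\|_F^2\ge KN/2$. \citet{seginer} proved that, for a matrix with independent identically distributed entries of mean zero, the expected spectral norm is at most an absolute constant times the expected largest Euclidean norm of a row or column. By the Chernoff bound, the latter is $O(\sqrt K)$ for large $N$. So for an absolute constant $C_0$, we have $\|S\|\le C_0\sqrt K$ with probability at least $1/2$.

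The probability that some $k\times k$ submatrix with $k<L$ has at least $\Delta k$ nonzero entries is at most
\[
\sum_{1\le k<L}N^{2k}\Bigl(\frac{ekK}{\Delta N}\Bigr)^{\Delta k}\le\sum_{k\ge1}N^{2k-\delta\Delta k}=o(1).
\]
If there is no such submatrix, the support graph of $S$ is $(\Delta,L)$-sparse. Indeed, consider a subgraph of minimum degree at least $\Delta$ whose smaller side has $k$ vertices. That side and any $k$ vertices of the other side span at least $\Delta k$ edges, so $k\ge L$.

Fix $S$ with these three properties, and put $A=S/\|S\|$. The matrix
\[
Q=\begin{pmatrix}A&(I-AA^\top)^{1/2}\\(I-A^\top A)^{1/2}&-A^\top\end{pmatrix}
\]
is orthogonal. We have $\langle A,S\rangle\ge\alpha\sqrt N\|S\|_F$ with $\alpha=1/(\sqrt2\,C_0)$. Apply Corollary~\ref{cor:crit} with $\varepsilon=\alpha/2$. For large $n$, its first alternative gives $b^{\lceil m/2\rceil}\ge L\ge n^{1-\eta}$. Its second gives $m=\Omega(\sqrt K/\Delta)$. In that case $m\ge2\log n$ for large $n$, and hence $b^{\lceil m/2\rceil}\ge n$. \qed

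\end{document}
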